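# An Accelerated Zeroth-order Algorithm and a High-dimensional Lower Bound for Distributed Smooth Weakly Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies $N$ agents that minimize the average of $L$-Lipschitz, $\lambda$-smooth, $\tau$-weakly convex functions over a closed convex subset of $\mathbb R^m$. The agents see only exact function values, probe $l$ orthogonal directions per round, and communicate over a geometrically mixing time-varying network. Wang, Fan, and Cheng obtained an $\mathcal O(\ln k/\sqrt k)$ rate for the squared gradient of the Moreau envelope. We obtain $\mathcal O\big((\frac{m}{l\sqrt N}+R)\sqrt{\lambda\tau}\,\Delta/k\big)$ after $k\ge2\lceil m/l\rceil$ rounds, where $\Delta$ bounds the initial gap and $R$ is the number of rounds needed for network averaging. We also prove a lower bound for all randomized algorithms. With $M=\min\{N,L^2/\epsilon^2\}$, the optimal total number of evaluations for $\epsilon$-stationarity is $\Theta(m\sqrt{M\lambda\tau}\,\Delta/\epsilon^2)$, provided that $\lambda/\tau\le M$, $\tau\Delta\le L^2$, $\epsilon$ is small enough, and $m$ is large enough relative to $N$ and the accuracy.**

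## I. Introduction

Weakly convex objectives appear in phase retrieval, dictionary learning, and other estimation problems, and their stationarity is commonly measured by the Moreau envelope [2]. The projected subgradient method was analyzed in this way over networks in [3]. For agents that can only evaluate their objectives, Wang, Fan, and Cheng [1] combined that method with the orthogonal random directions of [4]. Their main theorem gives an $\mathcal O(\ln k/\sqrt k)$ rate for smooth, Lipschitz, weakly convex local functions.

Several other distributed zeroth-order methods are available. Unbalanced graphs are treated in [5], unconstrained smooth problems admit $\mathcal O(1/k)$ rates [6], [7], and strongly convex composite problems are treated in [8]. The best evaluation counts that we know for the present class come from finite-sum methods in which each gradient is replaced by $m+1$ values. SPIDER [9] then uses $\mathcal O(m\sqrt N\lambda\Delta/\epsilon^2)$ values, and RapGrad [10] uses $\tilde{\mathcal O}(m(N\tau+\sqrt{N\lambda\tau})\Delta/\epsilon^2)$. See [11, Table 2], and the recent proximal method [12], which has the order of SPIDER.

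The existing lower bounds capture only some of these parameters. Xia and Yuan [13] proved a bound linear in $m$ for exact values of one function, with $\tau=\lambda$. Peng, Tang, and Jia [14] proved that $\Omega(\sqrt N\lambda\Delta/\epsilon^2)$ gradients are needed when $\tau=\lambda$. The bound of Zhou and Gu [11] includes $\tau$, but it concerns linear-span gradient methods and stops growing with $N$ once $N\ge\kappa:=\lambda/\tau$.

This paper makes two contributions.

1) For the problem class of [1], we give an algorithm with rate $\mathcal O\big((\frac m{l\sqrt N}+R)\sqrt{\lambda\tau}\Delta/k\big)$ for $k\ge2\lceil m/l\rceil$. Here $R$ is independent of $k$ if agents may relay messages, and logarithmic in $k$ if each message is one vector. For $\kappa\le N$ and $l\le m/\sqrt N$, the leading term of the evaluation count improves on the better of [9] and [10] by the factor $\min\{\sqrt\kappa,\sqrt{N/\kappa}\}$. This factor reaches $N^{1/4}$.

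2) For $\kappa\le M$ and $\tau\Delta\le L^2$, we determine the optimal number of evaluations up to absolute constants, under explicit accuracy and dimension conditions. The lower bound allows arbitrary randomized queries and free communication. In this regime, the work per agent decreases as $1/\sqrt N$ for $N\le L^2/\epsilon^2$, and as $1/N$ for larger $N$. We do not claim optimality for $\kappa>M$.

**TABLE I. Total function evaluations (leading terms, in units of $\Delta/\epsilon^2$)**

| Related works | Restrictions | Bound |
|---|---|---|
| [9] with finite differences | | $\mathcal O(m\sqrt N\lambda)$ |
| [10] with finite differences | | $\tilde{\mathcal O}(mN\tau+m\sqrt{N\lambda\tau})$ |
| [13] | $N=1$, $\tau=\lambda$, $\lambda\Delta\le L^2$, small $\epsilon$, large $m$ | $\Omega(m\lambda)$ |
| This work, Theorem 1 | $l\le m/\sqrt N$ | $\mathcal O(m\sqrt{N\lambda\tau})$ |
| This work, Corollary 2 | $\kappa\le M$, $\tau\Delta\le L^2$, small $\epsilon$, large $m$ | $\Theta(m\sqrt{M\lambda\tau})$ |

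Sections II and III describe the network and the problem. Section IV presents the algorithm, its analysis, and the lower bound, and Section V concludes. The technical lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. For a closed convex set $\mathcal X$, $\mathrm{Proj}_{\mathcal X}$ is the projection and $N_{\mathcal X}(x)$ is the normal cone. Constants written $C$, and those hidden in $\mathcal O,\Omega,\Theta$ in our results, are absolute.

### B. Graph theory

At time $k$, the agents communicate along a graph $\mathcal G(k)$ with a nonnegative doubly stochastic weight matrix $W(k)$. Off-diagonal weights vanish outside the edges. Let $\Phi(k,k')=W(k)\cdots W(k')$.

**Assumption 1:** There are $c_W,\chi\ge1$ such that $\|\Phi(k,k')-\frac1N\mathbf 1\mathbf 1^\top\|\le c_We^{-(k-k')/\chi}$ for all $k\ge k'$.

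This is the mixing property used in [1, Lemma 1]. It holds for uniformly jointly connected graphs whose edge weights and self-weights are bounded below [15].

**Lemma 1:** Let Assumption 1 hold, and let each agent hold a vector of norm at most $B$.

1) By relaying messages, all agents obtain the exact average in $\mathcal O(\chi\ln(2c_WN))$ rounds.
2) With one vector per message, all agents obtain the same vector within distance $\eta/2$ of the average in $\mathcal O(\chi\ln(2c_WN(1+B/\eta)))$ rounds.

We call either procedure an *agreement*.

## III. Problem Formulation

Let $\mathcal X\subseteq\mathbb R^m$ be closed and convex. The problem is

$$\min_{x\in\mathcal X}\ f(x):=\frac1N\sum_{i=1}^Nf_i(x).\tag{1}$$

**Assumption 2:** Every $f_i:\mathbb R^m\to\mathbb R$ is $L$-Lipschitz and has a $\lambda$-Lipschitz gradient.

**Assumption 3:** Every $f_i+\frac\tau2\|\cdot\|^2$ is convex, where $0<\tau\le\lambda$.

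The agents know these constants, $N$, and the constants of Assumption 1. They start at a common $z_0\in\mathcal X$ with a known bound $\Delta\ge f(z_0)-\inf_{\mathcal X}f$, $\Delta>0$. In one *round*, each agent may evaluate its function $l+1$ times and communicate once, as in one iteration of [1].

Put $\Lambda=\lambda+2\tau$ and

$$D(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle+\tau\|x-x'\|^2 .$$

**Lemma 2:** Under Assumptions 2 and 3, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le2\Lambda D(x,x')$ for all $x,x'$.

Let $\vartheta$ equal $f$ on $\mathcal X$ and $+\infty$ elsewhere. Its Moreau envelope is

$$\vartheta_t(x)=\min_y\Big\{\vartheta(y)+\frac1{2t}\|y-x\|^2\Big\},\qquad t=\frac1{2\tau},$$

and $\hat x$ denotes the minimizer. A random point $x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\vartheta_t(x)\|^2\le\epsilon^2$.

**Lemma 3** ([2, Section 2]): The envelope is differentiable, and $\nabla\vartheta_t(x)=(x-\hat x)/t\in\nabla f(\hat x)+N_{\mathcal X}(\hat x)$.

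*Remark 1:* Any smaller $t$, such as those in [1], is covered by replacing $\tau$ with $1/(2t)$ and $\lambda$ with $\max\{\lambda,1/(2t)\}$.

## IV. Main Results

### A. Zeroth-order Algorithm Design

The search directions are those of [1], [4].

**Assumption 4:** The matrices $P\in\mathbb R^{m\times l}$ are drawn independently across agents and draws. They satisfy $P^\top P=\frac mlI_l$ almost surely and $\mathbb E\,PP^\top=I_m$.

For a matrix $P$ with columns $p^{(j)}$, define

$$\hat g_i(x;P)=\sum_{j=1}^l\frac{f_i(x+hp^{(j)})-f_i(x)}h\,p^{(j)} .$$

Given an integer $n\ge2$, set

$$\theta=\tfrac12\sqrt{\tau/\Lambda},\qquad K=\big\lceil9\sqrt{\Lambda/\tau}\big\rceil,\qquad r=\Big\lceil\frac{nm}{lN}\Big\rceil,\qquad J=\Big\lceil\frac nK\Big\rceil .$$

Stage $s=0,1,\dots$ uses the tolerance $\eta_s=\sqrt{\tau\Delta}/(3J(s+1))$ and the difference step $h=\eta_s/(2\lambda m^{3/2})$. Each of the following routines ends with an agreement on the local vectors, with $\eta=\eta_s$.

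- $\mathrm{Diff}_b(x,x')$: agent $i$ averages $\hat g_i(x;P)-\hat g_i(x';P)$ over $b$ fresh matrices. This takes $2b$ evaluation rounds.
- $\mathrm{Grad}(x)$, *full version*: agent $i$ takes forward differences along all coordinates, in $k_0=\lceil m/l\rceil$ rounds. In this version $n=\lfloor\sqrt N\rfloor+1$, and we put $\nu=0$.
- $\mathrm{Grad}(x)$, *sampled version*: agent $i$ averages $\hat g_i(x;P)$ over $k_0=nr$ fresh matrices. In this version any $n\ge K$ is allowed, and we put $\nu=L/n$.

Both versions have $k_0\le nr$. All agents hold identical iterates, and stage $s$ consists of three steps.

**Step 1.** If $J$ divides $s$, set $a_s=\mathrm{Grad}(z_s)$. Otherwise set $a_s=a_{s-1}+\mathrm{Diff}_{Kr}(z_s,z_{s-1})$.

**Step 2.** Set $u_0=y_0=w=z_s$ and $a=a_s$. For $j=0,\dots,K-1$, do the following. If $j$ is a positive multiple of $n$, first reset $w=\frac1n(y_{j-n+1}+\dots+y_j)$ and $a=\mathrm{Grad}(w)$. Then compute

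$$\begin{cases}
x_j=\theta u_j+\frac1nw+(1-\theta-\frac1n)y_j,\\
g_j=a+\mathrm{Diff}_r(x_j,w)+2\tau(x_j-z_s),\\
u_{j+1}=\mathrm{Proj}_{\mathcal X}\Big(\dfrac{2\Lambda\theta u_j+\tau z_s-g_j}{2\Lambda\theta+\tau}\Big),\\
y_{j+1}=x_j+\theta(u_{j+1}-u_j).
\end{cases}\tag{2}$$

**Step 3.** Set $z_{s+1}=\frac1K(y_1+\dots+y_K)$.

*Remark 2:* Step 2 applies a Katyusha iteration [16] to a proximal subproblem, and Step 1 is the recursive estimator of [9], [17]. Independent compression of gradient differences is used in [18]. The gain comes from how these are combined. Lemma 2 charges the variance of Step 1 to the decrease of the objective, so one call of Grad serves about $\sqrt{N/\kappa}$ subproblems in the full version when $\kappa\le N$.

**Lemma 4:** Under Assumptions 1–4, the calls in stage $s$ return

$$\mathrm{Diff}_b(x,x')=\nabla f(x)-\nabla f(x')+\xi+\beta,\qquad\mathrm{Grad}(x)=\nabla f(x)+\xi'+\beta',$$

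where $\|\beta\|,\|\beta'\|\le\eta_s$. Conditionally on the past, $\xi$ and $\xi'$ have mean zero, and

$$\mathbb E\|\xi\|^2\le\frac r{nb}\cdot\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2,\qquad\mathbb E\|\xi'\|^2\le\nu^2 .$$

**Lemma 5:** Let Assumptions 1–4 hold, and condition on the history through Step 1 of stage $s$. Suppose that a fixed vector $e$ and a number $\zeta$ satisfy $\|a-\nabla f(w)-e\|\le\zeta-\eta_s$ throughout Step 2. Let $x^*$ minimize

$$\Psi(x)=f(x)+\langle e,x-z_s\rangle+\tfrac{3\tau}2\|x-z_s\|^2$$

over $\mathcal X$, and let $\Gamma=\Psi(z_s)-\Psi(x^*)$. Then $\mathbb E\Psi(z_{s+1})-\Psi(x^*)\le\Gamma/2+\zeta^2/(2\tau)$.

### B. Convergence Analysis

Let $R\ge1$ bound the number of rounds per agreement in the stages considered.

**Theorem 1:** Under Assumptions 1–4, for every $S\ge1$,

$$\frac1S\sum_{s=0}^{S-1}\mathbb E\|\nabla\vartheta_t(z_s)\|^2\le\frac{140\,\tau\Delta}S+28\nu^2 .\tag{3}$$

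The first $S$ stages use at most $k_0+6SKr$ evaluation rounds and $2SKR$ communication rounds.

*Proof.* The vector $a_s$ is the sum of one Grad output and at most $J-1$ Diff outputs. Let $e_s$ be the sum of their mean-zero errors, and put

$$\zeta_s=2\sum_{s'=\max\{0,s-J+1\}}^s\eta_{s'} .$$

By Lemma 4, $\|a_s-\nabla f(z_s)-e_s\|\le\zeta_s/2\le\zeta_s-\eta_s$. A reset in Step 2 occurs only if $K>n$. In that case the full version is in use, $J=1$, and $e_s=0$, so the same bound holds after each reset.

Lemma 5 therefore applies with $e=e_s$ and $\zeta=\zeta_s$. Denote its objects by $\Psi_s,x_s^*,\Gamma_s$. By the Cauchy–Schwarz inequality,

$$\sum_s\zeta_s^2\le4J^2\sum_s\eta_s^2\le\tau\Delta.\tag{4}$$

Define

$$Y=\sum_{s<S}(\tau\,\mathbb E\Gamma_s+\zeta_s^2),\qquad\mathcal E=\sum_{s<S}\mathbb E\|e_s\|^2 .$$

Both are finite, since all variables are bounded over finitely many stages.

We first use the decrease of $f$. We have $\Psi_s(z_s)=f(z_s)$ and $\Psi_s\ge f-\|e_s\|^2/(6\tau)$. Hence Lemma 5 gives

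$$\mathbb Ef(z_{s+1})\le\mathbb Ef(z_s)-\frac{\mathbb E\Gamma_s}2+\frac{\mathbb E\|e_s\|^2}{6\tau}+\frac{\zeta_s^2}{2\tau}.$$

Summing and using (4) yields

$$Y\le4\tau\Delta+\mathcal E/3.\tag{5}$$

Next we bound $\mathcal E$. Optimality of $x_s^*$ implies $D(x,x_s^*)\le\Psi_s(x)-\Psi_s(x_s^*)$ for $x\in\mathcal X$. Apply Lemma 2 to the pairs $(z_s,x_s^*)$ and $(z_{s+1},x_s^*)$, and then Lemma 5:

$$\frac1N\sum_i\mathbb E\|\nabla f_i(z_{s+1})-\nabla f_i(z_s)\|^2\le6\Lambda\,\mathbb E\Gamma_s+\frac{2\Lambda\zeta_s^2}\tau .\tag{6}$$

The summands of $e_s$ are martingale differences, so their second moments add. The Grad summand contributes at most $\nu^2$. The summand from $\mathrm{Diff}_{Kr}(z_{s+1},z_s)$ contributes at most $1/(nK)$ times the right side of (6), and it occurs in at most $J-1<n/K$ of the vectors $e_0,e_1,\dots$. Since $K^2\ge81\Lambda/\tau$,

$$\mathcal E\le S\nu^2+Y/12.\tag{7}$$

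Together, (5) and (7) give $Y\le\frac{36}{35}(4\tau\Delta+S\nu^2/3)$.

Finally, let $\rho=\|\hat z_s-z_s\|$. The function $f+\tau\|\cdot-z_s\|^2$ is $\tau$-strongly convex, so $f(\hat z_s)\le f(z_s)-\frac32\tau\rho^2$. By weak convexity, the midpoint $\bar z$ of $z_s$ and $\hat z_s$ satisfies $f(\bar z)\le f(z_s)-\frac58\tau\rho^2$. Therefore

$$\Gamma_s\ge\Psi_s(z_s)-\Psi_s(\bar z)\ge\frac{\tau\rho^2}4-\frac{\|e_s\|\rho}2\ge\frac{\tau\rho^2}8-\frac{\|e_s\|^2}{2\tau}.$$

By Lemma 3, $\|\nabla\vartheta_t(z_s)\|^2=4\tau^2\rho^2\le32\tau\Gamma_s+16\|e_s\|^2$. The expectations thus sum to at most

$$32Y+16\mathcal E\le\tfrac{100}3Y+16S\nu^2\le140\tau\Delta+28S\nu^2,$$

which proves (3).

The Diff calls take at most $4Kr$ evaluation rounds per stage. The number of Grad calls is $S\lceil K/n\rceil$ if $J=1$, and $\lceil S/J\rceil$ otherwise. In both cases it is at most $1+2SK/n$, and each call takes $k_0\le nr$ rounds. Each stage makes at most $2K$ agreements. □

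**Corollary 1:** Under Assumptions 1–4, run the full version for $k\ge2\lceil m/l\rceil$ rounds, and choose $x^{\rm out}$ uniformly among the points $z_s$ computed so far. Then

$$\mathbb E\|\nabla\vartheta_t(x^{\rm out})\|^2=\mathcal O\Big(\Big(\frac m{l\sqrt N}+R\Big)\frac{\sqrt{\lambda\tau}\,\Delta}k\Big).$$

Moreover, $\nabla\vartheta_t(z_s)\to0$ almost surely as $s\to\infty$.

*Proof.* If exactly $z_0,\dots,z_{S-1}$ are available, then $k<k_0+SK(6r+2R)$. Insert the resulting lower bound on $S$ into (3), using $K=\mathcal O(\sqrt\kappa)$ and $r\le1+2m/(l\sqrt N)$. Since $\nu=0$, (3) also shows that $\sum_s\|\nabla\vartheta_t(z_s)\|^2$ has finite expectation. □

*Remark 3:* With relaying, $R=\mathcal O(\chi\ln(2c_WN))$ and the rate is $\mathcal O(1/k)$. With one vector per message, Lemma 1 applies with $B=2Lm$, and a factor $\ln k$ enters only through $R$.

### C. Lower Bound

In this subsection, an algorithm is any randomized procedure that adaptively chooses pairs $(i,x)$ with $x\in\mathbb R^m$, observes $f_i(x)$ exactly, and outputs a point. This includes every distributed algorithm on every network. Define

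$$M=\min\Big\{N,\frac{L^2}{\epsilon^2}\Big\},\qquad T_*=\frac{\tau\Delta}{\epsilon^2}\min\Big\{1,\sqrt{\frac\kappa M}\Big\}.$$

**Theorem 2:** There are absolute constants $c_*>0$ and $C_*\ge1$ with the following property. Suppose that $m\ge2$ and

$$\tau\Delta\le L^2,\qquad T_*\ge C_*,\qquad m\ge C_*(M+T_*)\ln m.\tag{8}$$

For every algorithm that makes at most $c_*mMT_*$ evaluations, there is an instance of (1) on which $\mathbb E\|\nabla\vartheta_t(x^{\rm out})\|^2\ge2\epsilon^2$. The instance satisfies Assumptions 2 and 3 and has gap at most $\Delta$ at $z_0=0$. Its feasible set is a product of balls known to the algorithm.

We first build a normalized instance, with notation independent of Section IV-A. Fix integers $N_0,T,p,d\ge1$ with $m=pT+d$. Fix $\sigma\in[1,\sqrt{N_0}]$ and let $\mu=\sqrt{N_0}/\sigma$. Write $x=(y_1,\dots,y_T,z)$ with $y_j\in\mathbb R^p$ and $z\in\mathbb R^d$, and let

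$$\mathcal X_0=\{x:\ \|y_j\|\le6\text{ for all }j,\ \|z\|\le2\}.$$

Draw independently uniform unit vectors $u_j\in\mathbb R^p$ and vectors $v_{ij}\sim\mathcal N(0,I_d/d)$, for $i\le N_0$ and $j\le T$. Put $b_j=N_0^{-1/2}\sum_iv_{ij}$.

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\begin{aligned}
s_j&=\psi(8-\|y_j\|)\langle u_j,y_j\rangle,&\pi_j&=\psi(3-s_j)\,\psi\Big(1-\sum_{j'<j}\psi(4-s_{j'})^2\Big),\\
\varphi(s)&=\int_0^s\psi(|\rho|-1)\,d\rho,&\gamma_j&=\psi(2-8\|z-b_j\|),\\
H(z)&=\int_0^{\|z\|}\psi(\rho-2)\,d\rho,\quad&\omega_i(x)&=\big(H(z),\ (24\pi_j-2-\sigma\langle v_{ij},z\rangle)_{j=1}^T\big).
\end{aligned}$$

The entries of $\omega_i$ are indexed by $0,\dots,T$. Let $\omega^\circ(y)=\omega_i(y,0)$, which does not depend on $i$. We use the smoothed maximum

$$\operatorname{smax}(\omega)=\max_q\big\{\langle q,\omega\rangle-\tfrac12\|q\|^2\big\},$$

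where $q$ ranges over the probability simplex. The local functions are

$$F_i(x)=-A\sum_j\varphi(s_j)-\alpha\sum_j\pi_j\gamma_js_j+\tfrac12\psi(3-\|z\|)\|z\|^2+\mu\big[\operatorname{smax}(\omega_i)-\operatorname{smax}(\omega^\circ)\big],\tag{9}$$

and $F=\frac1{N_0}\sum_iF_i$. Here $\alpha=1/(256\max\psi')$, and the absolute constant $A$ is fixed in the Appendix.

The first sum is flat in $s_j$ near zero. The second sum pushes $s_j$ out of this flat region, but only when $z$ is near $b_j$. Locating $b_j$ takes about $N_0d$ values, because each value measures only one $v_{ij}$ along one direction. The last term switches these measurements on with positive curvature $\mathcal O(\mu\sigma^2)$, but with negative curvature only $\mathcal O(\mu)$.

*Remark 4:* Separate chain and workspace variables, and the reduction of an exact value to one linear measurement, appear in Xia and Yuan [13]. Spreading a hidden direction across all components appears in [14]. Random directions with bounded inputs come from [19], the gates $\pi_j$ resemble those of [20], and $\nabla\operatorname{smax}$ is the sparsemax map [21]. The new ingredient is the last term of (9), which makes the factors $m$, $\sqrt{N_0}$, and $\sqrt{\lambda\tau}$ multiply.

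Call the random data *regular* if

- (R1) $\|[v_{i1},\dots,v_{iT}]\|\le3$ for every $i$;
- (R2) $\|\sum_i\pm v_{i,j(i)}\|\le2\sqrt{N_0}$ for all signs and all maps $i\mapsto j(i)$;
- (R3) $\sigma|\langle v_{ij},b_{j'}\rangle|\le10$ for all $i,j,j'$.

**Lemma 6:** Let $\epsilon_0=\alpha/3$. There are absolute constants $A$ and $C_2\ge1$ such that the following hold for regular data.

1) Each $F_i$ is $C_2(\sqrt{N_0}+\sqrt T)$-Lipschitz, $C_2\mu\sigma^2$-smooth, and $C_2\mu$-weakly convex on $\mathbb R^m$.
2) $F(0)-\min_{\mathcal X_0}F\le C_2T$.
3) If $x\in\mathcal X_0$ and $\operatorname{dist}(0,\nabla F(x)+N_{\mathcal X_0}(x))<\epsilon_0$, then $s_j>5$ for every $j$.

**Lemma 7:** Let $m\ge2$, $p=\lceil1000\ln m\rceil$, and $m\ge C_3(N_0+T)\ln m$, where $C_3$ is a sufficiently large absolute constant. Then $d\ge m/2$. For every algorithm making at most $T\lfloor N_0d/2\rfloor$ evaluations of the $F_i$, there are regular data for which its output has $|s_T|\le1$ with probability at least $1/2$.

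*Proof of Theorem 2.* Let $c_0=(\epsilon_0/(8C_2))^2$, and choose

$$N_0=\min\Big\{N,\Big\lfloor\frac{c_0L^2}{\epsilon^2}\Big\rfloor\Big\},\quad\sigma^2=\min\{\kappa,N_0\},\quad T=\Big\lfloor\frac{c_0\tau\Delta}{\mu\epsilon^2}\Big\rfloor,\quad\ell=\frac{4C_2\mu\epsilon}{\epsilon_0\tau}.$$

By (8), $L^2/\epsilon^2\ge T_*\ge C_*$. For large $C_*$, it follows that $N_0=\Theta(M)$ and $T=\Theta(T_*)$, and that Lemma 7 applies. Its budget is at least $c_*mMT_*$ for a suitable $c_*$.

Let $\mathcal X=\ell\mathcal X_0$ and $\varpi=N/(N_0\lfloor N/N_0\rfloor)\in[1,2]$. For each $i\le N_0$, give the function $\varpi\frac{2\epsilon\ell}{\epsilon_0}F_i(x/\ell)$ to $\lfloor N/N_0\rfloor$ agents. Give the zero function to the remaining agents. Then $f(x)=\frac{2\epsilon\ell}{\epsilon_0}F(x/\ell)$.

By Lemma 6, every local function is $\tau$-weakly convex and has smoothness constant at most $\tau\sigma^2\le\lambda$. Its Lipschitz constant is at most

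$$\frac{\epsilon(\sqrt{N_0}+\sqrt T)}{2\sqrt{c_0}}\le\frac{L+\sqrt{\tau\Delta}}2\le L.$$

The initial gap is at most $8C_2^2\mu\epsilon^2T/(\epsilon_0^2\tau)\le\Delta$.

Suppose that $\|\nabla\vartheta_t(x)\|<2\epsilon$. By Lemma 3, the point $\hat x/\ell$ satisfies the hypothesis of Lemma 6(3), and $\|x-\hat x\|<\epsilon/\tau\le\ell$. Hence the block $y_T$ of $x/\ell$ has $\|y_T\|\le7$ and $\langle u_T,y_T\rangle>4$, so $s_T>4$ at $x/\ell$. For the data given by Lemma 7, the output therefore has $\|\nabla\vartheta_t\|\ge2\epsilon$ with probability at least $1/2$. □

**Corollary 2:** Suppose that (8) holds, $\kappa\le M$, and $m\ge\max\{N,2\}$. Under Assumptions 1–3, the smallest total number of evaluations that guarantees an $\epsilon$-stationary output is

$$\Theta\Big(m\sqrt{\lambda\tau}\,\Delta\,\min\Big\{\frac{\sqrt N}{\epsilon^2},\frac L{\epsilon^3}\Big\}\Big).$$

For each $l\le m$, it suffices to run $\mathcal O\big((\frac{m\sqrt M}{lN}+R)\sqrt{\lambda\tau}\Delta/\epsilon^2\big)$ rounds. This number is optimal whenever $m\sqrt M\ge lNR$.

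*Proof.* Here $MT_*=\sqrt{M\lambda\tau}\Delta/\epsilon^2$, and a round contains at most $2lN$ evaluations. Theorem 2 thus gives both lower bounds.

For the upper bounds, take $S=\lceil280\tau\Delta/\epsilon^2\rceil$. Use the full version if $M=N$. Otherwise use the sampled version with $n=\max\{K,\lceil8L/\epsilon\rceil\}$. By (3), a uniformly chosen $z_s$ with $s<S$ is $\epsilon$-stationary.

In both cases $n=\mathcal O(\sqrt M)$, and $T_*\ge1$ gives $n=\mathcal O(SK)$. The algorithm therefore uses $\mathcal O(SK(r+R))$ rounds, of which $\mathcal O(SKr)$ contain evaluations. For $l=1$ we have $Nr\le2nm$, so the total number of evaluations is $\mathcal O(mnSK)$. □

## V. Conclusions

For the smooth weakly convex problem of [1], we improved the rate $\mathcal O(\ln k/\sqrt k)$ to $\mathcal O\big((\frac m{l\sqrt N}+R)\sqrt{\lambda\tau}\Delta/k\big)$. Under the conditions of Corollary 2, the evaluation count of the algorithm is optimal among all randomized methods. The optimal count for $\kappa>M$ and the necessity of the communication term are not settled here. The results are theoretical, and no simulation is reported.

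## Appendix

### A. Proof of Lemma 1

Let $R_0$ be the least positive integer with $c_We^{-(R_0-1)/\chi}<1/N$. Every product of $R_0$ consecutive weight matrices has positive entries. Thus information can pass from every agent to every other within $R_0$ rounds, which proves 1).

For 2), perform $R_1$ steps of weighted averaging. Each agent is then within $c_We^{-(R_1-1)/\chi}\sqrt NB$ of the average, and we choose $R_1$ to make this at most $\eta/2$. For $R_0$ further rounds, each agent keeps the lexicographically largest of its own and its neighbors' vectors. All agents end with the same one of the $N$ approximations. □

### B. Proof of Lemma 2

Let $\delta_i=\nabla f_i(x)-\nabla f_i(x')$. Weak convexity gives $\langle\delta_i,x-x'\rangle\ge-\tau\|x-x'\|^2$, and hence $\|\delta_i\|^2\le\|\delta_i+2\tau(x-x')\|^2$. The right side is the squared gradient difference of the convex $\Lambda$-smooth function $f_i+\tau\|\cdot\|^2$. It is therefore at most $2\Lambda$ times the Bregman divergence of that function. Averaging over $i$ gives the claim. □

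### C. Proof of Lemma 4

Each column of $P$ has squared norm $m/l$. By smoothness, each difference quotient differs from $\langle\nabla f_i(x),p^{(j)}\rangle$ by at most $\lambda hm/(2l)$. Orthogonality gives

$$\|\hat g_i(x;P)-PP^\top\nabla f_i(x)\|\le\frac{\lambda hm^{3/2}}{2l}\le\frac{\eta_s}4 .$$

Coordinate differences have error at most $\lambda h\sqrt m/2\le\eta_s/4$. By Lipschitz continuity, every local vector has norm at most $2Lm$. The agreement adds an error of at most $\eta_s/2$. We collect these errors in $\beta$ and $\beta'$.

For a fixed vector $\delta$, Assumption 4 gives $\mathbb EPP^\top\delta=\delta$ and $\mathbb E\|PP^\top\delta\|^2=\frac ml\|\delta\|^2$. By independence, the average of $PP^\top\delta_i$ over $N$ agents and $b$ draws has variance at most $\frac m{lbN}\cdot\frac1N\sum_i\|\delta_i\|^2$. Moreover, $\frac m{lbN}\le\frac r{nb}$. For the sampled Grad, take $b=nr$ and use $\|\nabla f_i\|\le L$. For the full Grad, $\xi'=0$. □

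### D. Proof of Lemma 5

Write $\Psi=G+\varrho$ with $\varrho=\frac\tau2\|\cdot-z_s\|^2$. The function $G$ is convex and $\Lambda$-smooth, with Bregman divergence $D$. By Lemmas 2 and 4,

$$g_j=\nabla G(x_j)+\xi_j+\beta_j,\qquad\|\beta_j\|\le\zeta,$$

where $\xi_j$ has conditional mean zero and conditional second moment at most $2\Lambda D(w,x_j)/n$.

Since $\theta+1/n\le1$, the point $y_{j+1}=\theta u_{j+1}+\frac1nw+(1-\theta-\frac1n)y_j$ is a convex combination. In particular, all iterates lie in $\mathcal X$. Let $G_j$ be the linearization of $G$ at $x_j$. Smoothness and convexity give

$$\Psi(y_{j+1})\le\theta(G_j+\varrho)(u_{j+1})+\frac{\Psi(w)-D(w,x_j)}n+\Big(1-\theta-\frac1n\Big)\Psi(y_j)+\frac{\Lambda\theta^2}2\|u_{j+1}-u_j\|^2 .$$

The point $u_{j+1}$ minimizes $\langle g_j,u\rangle+\varrho(u)+\Lambda\theta\|u-u_j\|^2$ over $\mathcal X$. Strong convexity of this function and $G_j\le G$ imply

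$$\begin{aligned}(G_j+\varrho)(u_{j+1})\le{}&\Psi(x^*)+\langle\xi_j+\beta_j,x^*-u_{j+1}\rangle-\tfrac\tau2\|x^*-u_{j+1}\|^2\\&+\Lambda\theta\big(\|x^*-u_j\|^2-\|x^*-u_{j+1}\|^2-\|u_{j+1}-u_j\|^2\big).\end{aligned}$$

Young's inequality gives

$$\langle\beta_j,x^*-u_{j+1}\rangle-\frac\tau2\|x^*-u_{j+1}\|^2\le\frac{\zeta^2}{2\tau},$$

$$\theta\langle\xi_j,u_j-u_{j+1}\rangle-\frac{\Lambda\theta^2}2\|u_{j+1}-u_j\|^2\le\frac{\|\xi_j\|^2}{2\Lambda}.$$

In expectation, $\|\xi_j\|^2/(2\Lambda)$ is absorbed by $-D(w,x_j)/n$, and $\langle\xi_j,x^*-u_j\rangle$ vanishes. Write $\delta(x)=\mathbb E\Psi(x)-\Psi(x^*)$, and let $w_j$ be the value of $w$ at step $j$. We obtain

$$\delta(y_{j+1})\le\Big(1-\theta-\frac1n\Big)\delta(y_j)+\frac{\delta(w_j)}n+\Lambda\theta^2\,\mathbb E\big(\|x^*-u_j\|^2-\|x^*-u_{j+1}\|^2\big)+\frac{\theta\zeta^2}{2\tau}.$$

Each value of $w$ is used at most $n$ times. By convexity, $\sum_{j<K}\delta(w_j)\le n\Gamma+\sum_{j=1}^K\delta(y_j)$. Also $\|x^*-z_s\|^2\le\Gamma/\tau$, because $\Psi$ is $2\tau$-strongly convex. Summing over $j$ and using $\Lambda\theta^2=\tau/4$ gives

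$$\theta\sum_{j=1}^K\delta(y_j)\le\frac94\Gamma+\frac{K\theta\zeta^2}{2\tau}.$$

Divide by $K\theta\ge9/2$ and use the convexity of $\Psi$. □

### E. Proof of Lemma 6

The gradient of $\operatorname{smax}$ is the projection onto the simplex, so it is 1-Lipschitz. Its entries are $q_j=(\omega_j-\varsigma)_+$, where the threshold $\varsigma$ makes them sum to one. The threshold is monotone in $\omega$ and commutes with adding a constant to all entries. It is therefore 1-Lipschitz for $\|\cdot\|_\infty$. We will use two consequences.

- (S1) For $\|\cdot\|_\infty$, the function $\operatorname{smax}$ is 1-Lipschitz and each $q_j$ is 2-Lipschitz.
- (S2) If $\omega_j\le\omega_{j'}-1$ for some $j'$, then $q_j=0$, because $q_{j'}\le1$. Such entries can be deleted without changing the value.

*Proof of 1).* The functions $s_j,\gamma_j,H,\varphi$ have first and second derivatives bounded by absolute constants. The open sets

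$$O_j=\{y:\ s_j<3,\ s_{j'}>3\text{ for all }j'<j\}$$

are disjoint, and $\pi_j$ vanishes with all its derivatives outside $O_j$. The sum $\Sigma_j=\sum_{j'<j}\psi(4-s_{j'})^2$ has a bounded block-diagonal Hessian and satisfies $\|\nabla\Sigma_j\|\le C\sqrt{\Sigma_j}$. Only points with $\Sigma_j\le1$ matter, so $\pi_j$ also has bounded first and second derivatives. Hence the first three terms of (9) together have Hessian norm at most $C$ and gradient norm at most $C\sqrt T$.

By (R1) and the disjointness of the $O_j$, the Jacobian of $\omega_i$ has norm at most $C\sigma$. Every entry of $\omega_i$ has Hessian norm at most $C$. Since $\nabla\operatorname{smax}$ is 1-Lipschitz and takes values in the simplex, $\operatorname{smax}\circ\,\omega_i$ is $C\sigma$-Lipschitz and $C\sigma^2$-smooth. It is $C$-weakly convex, being the maximum of the $C$-weakly convex functions $\langle q,\omega_i\rangle-\frac12\|q\|^2$. In the same way, $\operatorname{smax}\circ\,\omega^\circ$ is $C$-Lipschitz and $C$-smooth. Now use $\mu,\sigma\ge1$ and $\mu\sigma=\sqrt{N_0}$.

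*Proof of 2).* On $\mathcal X_0$ we have $H=0$, so (R2) gives

$$\frac\mu{N_0}\sum_i\|\omega_i-\omega^\circ\|_\infty=\frac1{\sqrt{N_0}}\sum_i\max_j|\langle v_{ij},z\rangle|\le4.\tag{10}$$

By (S1), $F\ge-6AT-6-4$ on $\mathcal X_0$. Also $F(0)=0$.

*Proof of 3).* Let $E=F+A\sum_j\varphi(s_j)$, which does not depend on $A$. At each point, at most one $\pi_j$ has a nonzero value or gradient. Hence (S1) and (10) give $\|\nabla_yE\|\le C_1$ on $\mathcal X_0$, for an absolute constant $C_1$. Fix $A=12(C_1+1)$.

On $\mathcal X_0$ we have $s_j=\langle u_j,y_j\rangle$. Let $\delta<\epsilon_0$ be the distance in the statement. By the definition of the normal cone,

$$\langle\nabla F(x),x-x'\rangle\le\delta\|x-x'\|\qquad\text{for all }x'\in\mathcal X_0.\tag{11}$$

Suppose that $|s_j|\ge2$ and $s_j\le5$. Obtain $x'$ from $x$ by replacing $y_j$ with $6u_j$. The left side of (11) is at least $A-12C_1=12$, while the right side is at most $12\delta<12$. Thus every $j$ has either $|s_j|<2$ or $s_j>5$.

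Suppose that some index has $|s_j|<2$, and let $j$ be the first. Near $y$, we have $\pi_j=1$, and all other gates vanish. As a function of $z$ on the ball $\|z\|\le2$, $F$ equals a constant plus $V(z)-\alpha s_j\gamma_j(z)$, where

$$V(z)=\tfrac12\|z\|^2+\frac\mu{N_0}\sum_i\operatorname{smax}(\omega_i(y,z)).$$

The function $V$ is 1-strongly convex on this ball, since $\omega_i$ is affine in $z$ there. The ball contains $b_j$ by (R2). At $z=b_j$, (R3) shows that entry $j$ of each $\omega_i$ is at least $12$ and that all other entries are at most $8$. By (S2),

$$\nabla V(b_j)=b_j-\frac{\mu\sigma}{N_0}\sum_iv_{ij}=0 .$$

Also $\|\alpha s_j\nabla\gamma_j\|\le16\alpha\max\psi'=1/16$. Apply (11) with $z$ replaced by $b_j$ in $x'$. This gives $\|z-b_j\|\le1/16+\delta<1/8$, so $\gamma_j=1$. It follows that

$$\nabla_{y_j}F=-(A\varphi'(s_j)+\alpha)u_j,\qquad\varphi'(s_j)\ge0 .$$

Replacing $y_j$ with $6u_j$ in (11) now gives $4\alpha\le12\delta$. This contradicts $\delta<\alpha/3$. □

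### F. Proof of Lemma 7

For large $C_3$ we have $pT\le m/2$. Thus $d\ge m/2\ge T$ and $d\ge\frac12C_3N_0\ln m$. Besides the scalar Gaussian tail bound, we use two standard estimates.

- A $d\times T'$ matrix with independent $\mathcal N(0,1/d)$ entries has norm greater than $2+\sqrt{T'/d}$ with probability at most $e^{-d/2}$. A single column has norm greater than $2$ with probability at most $e^{-d/2}$ [22].
- For a uniform unit vector $u\in\mathbb R^p$ and a fixed unit vector $e$, $\mathbb P(|\langle u,e\rangle|>\rho)\le2e^{-p\rho^2/2}$.

*Regularity.* Condition (R1) fails with probability at most $N_0e^{-d/2}$. Condition (R2) fails with probability at most $(2T)^{N_0}e^{-d/2}$, by a union bound over signs and maps.

For (R3), write $b_{j'}=\mathbf 1_{\{j=j'\}}v_{ij}/\sqrt{N_0}+b'$. The vector $b'$ is a centered Gaussian, independent of $v_{ij}$, with covariance at most $I/d$. If $\|v_{ij}\|\le3$, the first part contributes at most $9$ to $\sigma|\langle v_{ij},b_{j'}\rangle|$. The second contributes more than $1$ with probability at most $2e^{-d/(18N_0)}$. There are $N_0T^2$ triples. For large $C_3$, the data are therefore regular with probability at least $3/4$.

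*A simulated oracle.* Let $Q=\lfloor N_0d/2\rfloor$. Pad the algorithm to exactly $TQ$ queries, and divide them into $T$ consecutive blocks of length $Q$. In block $j$, answer a query $(i,x)$ by formula (9) with two changes. Replace $s_{j'}$ by $0$ for all $j'\ge j$, and delete entries $j+1,\dots,T$ of $\omega_i$. This answer depends only on the query, on the data with stage index below $j$, and on the number $\langle v_{ij},z\rangle$.

The simulated answer equals $F_i(x)$ whenever

$$|s_{j'}|\le1\ \ (j'\ge j),\qquad\sigma|\langle v_{ij'},z\rangle|\le\|z\|/3\ \ (j'>j),\qquad\|z-b_j\|\ge\tfrac14 .\tag{12}$$

Indeed, under the first condition the replacement changes no value of $\varphi$ and no gate, and $\pi_{j'}=0$ for $j'>j$. The third condition gives $\gamma_j=0$. Since $\|z\|/3\le1+H(z)$, the second condition makes each deleted entry at most $H(z)-1$, so (S2) applies.

*The probability of (12).* Fix the random seed and run the algorithm against the simulated oracle. A query in block $j$ is independent of $u_{j'}$ for $j'\ge j$ and of $v_{ij'}$ for $j'>j$. Since $\|\psi(8-\|y_{j'}\|)y_{j'}\|\le8$, each inequality of the first kind fails with probability at most $2e^{-p/128}$. The same bound applies to $|s_T|\le1$ at the output, which is independent of $u_T$. Each inequality of the second kind fails with probability at most $2e^{-d/(18N_0)}$.

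For the third condition, condition on the data with stage index below $j$ and on the earlier linear measurements in block $j$. These determine the current query. Each measurement direction was determined by the preceding measurements. Successive Gaussian conditioning therefore shows that the vectors $v_{ij}$, $i\le N_0$, remain independent Gaussians with covariances $(I-\Pi_i)/d$. Here $\Pi_i$ projects onto the span of the vectors $z$ already submitted to $F_i$ in this block, and $\sum_i\operatorname{rank}\Pi_i\le Q$.

Thus $b_j$ is conditionally Gaussian with covariance $\Sigma/d$, where

$$\Sigma=I-\frac1{N_0}\sum_i\Pi_i,\qquad0\preceq\Sigma\preceq I,\qquad\operatorname{tr}\Sigma\ge d/2 .$$

Whatever its conditional mean, the Gaussian integral and the inequality $1+\rho\ge2^\rho$ on $[0,1]$ give

$$\mathbb Ee^{-d\|b_j-z\|^2/2}\le\det(I+\Sigma)^{-1/2}\le2^{-d/4}.$$

By Markov's inequality, $\mathbb P(\|b_j-z\|<1/4)\le e^{d/32}2^{-d/4}\le e^{-d/8}$.

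*Conclusion.* Since $T(TQ+1)\le m^4$, the probability that some query violates (12), or that the output has $|s_T|>1$, is at most

$$m^4\big(2e^{-p/128}+2e^{-d/(18N_0)}+e^{-d/8}\big)\le\tfrac14$$

for large $C_3$. Outside this event, induction over the queries shows that the real and simulated runs coincide. Hence, with probability at least $1/2$ over the data and the seed, the data are regular and the real output has $|s_T|\le1$. Averaging over the data gives a regular choice with the stated property. □
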